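# The Asymptotic Variance of Infinitely Imbalanced Logistic Regression Determines the Majority Class

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed minority class and $N\to\infty$ majority points, the logistic regression slope has an asymptotic variance $\Sigma(\bar x)/N$, computed by Goldman and Zhang (2022). It retains nothing of the minority class except the mean $\bar x$. We ask how much it retains of the majority class. For one feature, we prove that among atomless laws with tails $O(e^{-c|x|^p})$, $p>1$, the values of $\Sigma/N$ on any interval determine both the majority law and $N$. In particular, the variance depends only on the distance between the class means exactly when the majority law is symmetric. Both statements fail at $p=1$: the centered exponential and hyperbolic secant laws have the same $\Sigma$. For two or more features, we prove that $\Sigma$ determines a generic majority law, and we find all laws that share the formula of the normal law.

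## 1 Introduction

In fraud detection and similar problems, logistic regression is fitted to a handful of positive cases and a very large number of negative ones. Owen (2007) modeled this by fixing $n$ minority points in $\mathbb R^d$, with mean $\bar x$, and letting the number $N$ of majority points tend to infinity. If the majority law is $F$, the fitted slope $\beta_N$ converges to the vector $\beta_*$ that tilts $F$ exponentially to have mean $\bar x$. For $F$ with a density and all exponential moments, Goldman and Zhang (2022) showed that

$$\sqrt N(\beta_N-\beta_*)\overset{\mathcal D}{\to}\mathcal N\big(0,\Sigma_F(\bar x)\big).$$

When $d=1$,

$$\Sigma_F(\bar x)=\frac{\int e^{2\beta_*x}(x-\bar x)^2\,dF(x)}{\big(\int e^{\beta_*x}(x-\bar x)^2\,dF(x)\big)^2}.\tag{1}$$

For $F=\mathcal N(\mu,\sigma^2)$ they obtained $\sigma^{-2}(1+z^2)e^{z^2}$, where $z=(\bar x-\mu)/\sigma$. They noted that this depends on $\bar x$ only through $|\bar x-\mu|$.

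We study the inverse question: *can two different majority classes produce the same error bars?* Our main result is that, for atomless laws on $\mathbb R$ with tails $O(e^{-c|x|^p})$ for some $p>1$,

$$\frac{\Sigma_{F_1}}{N_1}=\frac{\Sigma_{F_2}}{N_2}\ \text{ on some interval}\quad\Longrightarrow\quad F_1=F_2\ \text{ and }\ N_1=N_2.\tag{2}$$

The function $\bar x\mapsto\beta_*$ determines $F$ immediately, since its inverse is the derivative of the cumulant generating function. In (2), however, $\beta_*$ is not given, and (1) combines the unknown generating function at the two unknown points $\beta_*$ and $2\beta_*$. Information really can be lost. For example, the densities

$$e^{-(x+1)}\mathbf 1_{x>-1}\qquad\text{and}\qquad\tfrac12\operatorname{sech}(\pi x/2)$$

both give

$$\Sigma(\bar x)=\frac{1+\bar x^2}{(1-\bar x^2)^3},\qquad|\bar x|<1,\tag{3}$$

although one is skewed and the other symmetric. In fact, the Taylor equations for (1) at the mean can always be solved with an arbitrary skewness. The proof of (2) therefore uses the generating function in the whole complex plane.

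Earlier work on infinite imbalance computes limits from a given $F$. It covers other links (Sei, 2014), weighted and penalized likelihoods (Li et al., 2019) and other losses (Glasserman and Li, 2021). We know of no earlier treatment of the inverse question. Its classical analogue is that the variance function determines a natural exponential family (see Morris, 1982), which follows by integrating an ordinary differential equation. Our counterexamples come from a known identity for Morris's quadratic families (see Kunisky, 2021).

The proof also draws on two ideas from function theory. One is to extract a common inner factor from several functions, as in Eremenko and Rubel (1996). The other is that a zero-free logarithmic derivative forces growth, as in Clunie et al. (1993) and Hinchliffe (2003).

Section 2 fixes notation and states the results we quote. Section 3 states our theorems and proves (2). Section 4 gives the counterexamples, and Section 5 lists what remains open. The multivariate theorem is proved in the Appendix.

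## 2 Notation and Assumptions

- $X\sim F$ has mean $\mu$ and nonsingular covariance, and $M(\beta)=\mathbb E e^{\beta\cdot X}$ is finite near $0$. Vectors are columns. We write $x$ for the minority mean.

- We put $\Lambda=\log M$, $m=\nabla\Lambda$, $\Gamma=\nabla^2\Lambda$ and
$$Z(\beta)=M(2\beta)/M(\beta)^2,\qquad D(\beta)=m(2\beta)-m(\beta).$$

- In this notation the covariance of Goldman and Zhang is $\Sigma_F(m(\beta))=s(\beta)$, where
$$s(\beta)=Z(\beta)\,\Gamma(\beta)^{-1}\big[\Gamma(2\beta)+D(\beta)D(\beta)^T\big]\Gamma(\beta)^{-1}.\tag{4}$$
We take (4) as the definition of $\Sigma_F$ whenever $M$ is finite near $2\beta$, whether or not $F$ has a density.

- For $x=m(\beta)$, let $p_x=e^{\beta\cdot X}/M(\beta)$, and let $\mathbb E_x$ be expectation under $p_x\,dF$. The norm of $L^2(F)$ is $\|\cdot\|$. Since $\nabla_xp_x=p_x\Gamma(\beta)^{-1}(X-x)$,
$$\Sigma_F(x)=\mathbb E\big[\nabla_xp_x\,(\nabla_xp_x)^T\big].\tag{5}$$

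- A law is *standardized* if it has mean $0$ and covariance $I$.

- For a real function $u$ on a disc, $u^*(r)=\max_{|z|=r}u(z)$. The Nevanlinna characteristic is $T(r,\cdot)$, and we use its basic properties as in Hayman (1964).

**Definition 1.** A law $F$ on $\mathbb R$ is *admissible* if

1. $\mathbb P(|X|>t)=O(e^{-ct^p})$ for some $c>0$ and $p>1$, and
2. $F$ has no atom at an endpoint of $J_F$, the interior of the convex hull of its support.

Every sub-Gaussian law with a density is admissible. For admissible $F$, the map $m:\mathbb R\to J_F$ is an increasing bijection. The function $M$ is entire, and

$$(\log|M|)^*(r)=O(r^\rho),\qquad\rho=p/(p-1).\tag{6}$$

Thus $m=M'/M$ and $s$ are meromorphic on $\mathbb C$, with

$$s(\beta)\,m'(\beta)^2=\frac{M''(2\beta)-2m(\beta)M'(2\beta)+m(\beta)^2M(2\beta)}{M(\beta)^2}.\tag{7}$$

Besides the theorems of Picard and Hadamard and the uniformization theorem, we use the following.

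**(A)** A transcendental entire function of finite order with finitely many critical values has finitely many asymptotic values (Bergweiler and Eremenko, 1995, Corollary 3).

**(B)** Let $g$ be transcendental entire, with a bounded set of critical and finite asymptotic values. Then there are $c>0$ and $K\ge e$ such that $|zg'(z)/g(z)|\ge c\log|g(z)|$ whenever $|g(z)|\ge K$ (Eremenko and Lyubich, 1992, Lemma 1).

**(C)** Let $u\ge0$ be continuous and subharmonic on $|z|\le R$. Let $\theta(t)$ be the angular measure of $\{u>0\}$ on $|z|=t$, with $\theta(t)=\infty$ if $u>0$ on the whole circle. For $r\le R/4$ and an absolute constant $C$,
$$u^*(r)\le C\,u^*(R)\exp\Big(-\pi\int_{2r}^{R/2}\frac{dt}{t\,\theta(t)}\Big)$$
(the Carleman–Tsuji estimate; Tsuji, 1959, Chapter III).

**(D)** If a moment generating function is the exponential of a polynomial, that polynomial has degree at most two (Marcinkiewicz, 1939).

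## 3 Main Results

**Theorem 1.** *Let $F_1,F_2$ be admissible and let $\lambda>0$. If $\Sigma_{F_1}=\lambda\Sigma_{F_2}$ on a nonempty open subinterval of $J_{F_1}\cap J_{F_2}$, then $F_1=F_2$ and $\lambda=1$.*

This tells us how far the dependence on distance alone extends beyond the normal case.

**Corollary 1.** *An admissible law satisfies $\Sigma_F(\mu+t)=\Sigma_F(\mu-t)$ for all small $t$ if and only if it is symmetric about $\mu$.*

**Proof:** The law $G$ of $2\mu-X$ is admissible and has $\Sigma_G(x)=\Sigma_F(2\mu-x)$. Apply Theorem 1. $\square$

In higher dimensions the entries of the matrix $\Sigma_F$ constrain one another, and a local argument is available. Call two distinct standardized laws *twins* if their functions $\Sigma$ agree near $0$.

**Theorem 2.** *Consider standardized laws on $\mathbb R^d$ whose moment generating functions are finite near $0$.*

*(a) Twins have different third-moment tensors.*

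*(b) The normal formula $\Sigma_F(x)=e^{|x|^2}(I+xx^T)$ holds near $0$ if and only if, in some orthonormal basis, the coordinates of $X$ are independent and each is normal or an affine image of a Poisson variable.*

*(c) If $d\ge2$, there is a nonzero polynomial in the cumulants of orders $3,\dots,\binom{d+2}{3}+4$ that vanishes at every law having a twin.*

By (b), the normal formula characterizes the normal law among laws with a density. The laws in (b) are the Poisson–Gaussian laws, which also arise in Letac's (1989) classification of affine variance functions.

The proof of Theorem 1 runs as follows. Both laws parametrize the same complex curve, the analytic continuation of the graph of $\Sigma$. A length estimate shows that the real axis runs off to infinity on this curve in both directions. We then show that such a parametrization must be affine, using the fact that the residues of $M'/M$ are positive integers.

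We begin on the real axis. Part (a) below shows that the growth of the variance away from the mean, observed by Goldman and Zhang for normal laws, holds for every admissible law.

**Lemma 1.** *Let $F$ be admissible.*

*(a) $\Sigma_F$ is strictly decreasing to the left of $\mu$ and strictly increasing to the right.*

*(b) The length $\ell(x)=\big|\int_\mu^x\sqrt{\Sigma_F}\,\big|$ tends to infinity at each finite endpoint of $J_F$. Moreover, $\ell(x)\ge ce^{|x|}-1$ on $J_F$ for some $c>0$.*

**Proof:** (a) Fix $x=m(\beta)$ with $\beta\ne0$. Put $Y=X-x$, $v=\mathbb E_xY^2$, $\tau=\mathbb E_xY^3/v$ and $Q(y)=y^2-\tau y-v$. Then $Q(Y)$ is orthogonal to $1$ and $Y$ under $\mathbb E_x$. Differentiation gives
$$\partial_xp_x=p_xY/v,\qquad\partial_x^2p_x=p_xQ(Y)/v^2.$$
By (5), $\Sigma_F'(x)$ has the sign of $\mathbb E_x[e^{\beta Y}YQ(Y)]$. For an independent copy $Y'$,
$$\begin{aligned}\mathbb E_x[e^{\beta Y}]\,\mathbb E_x[e^{\beta Y}YQ(Y)]={}&\mathbb E_x[e^{\beta Y}Y]\,\mathbb E_x[e^{\beta Y}Q(Y)]\\&+\tfrac12\mathbb E_x\big[(e^{\beta(Y+Y')}-e^{\beta\tau})(Y+Y'-\tau)(Y-Y')^2\big].\end{aligned}$$
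The inserted constant $e^{\beta\tau}$ contributes nothing, because $\mathbb E_x[YQ(Y)]=0$.

The last integrand is zero or has the sign of $\beta$. The factor $\mathbb E_x[e^{\beta Y}Y]$ has the sign of $\beta$. Finally, $\mathbb E_x[e^{\beta Y}Q(Y)]>0$. To see this, subtract from $e^{\beta y}$ its affine interpolant at the two real roots of $Q$. The difference has the sign of $Q$ by strict convexity, and the support of $F$ is infinite. Hence $\Sigma_F'(x)$ has the sign of $\beta$.

(b) By (5), $\ell(x)$ is the length of a curve in $L^2(F)$ from $1$ to $p_x$. So $\ell(x)\ge\|p_x\|-1$. The inequalities of Jensen and Cauchy–Schwarz give
$$e^{|x|}\le\mathbb E[p_xe^{|X|}]\le\|p_x\|\,\|e^{|X|}\|,$$
which proves the second assertion.

Suppose the right endpoint $b$ is finite. As $x\to b$, Markov's inequality shows that the tilted mass of $(b-\epsilon,b]$ tends to $1$. Therefore $\liminf\|p_x\|^2\ge1/F((b-\epsilon,b])$. This bound tends to infinity as $\epsilon\to0$, since $b$ is not an atom. The left endpoint is handled in the same way. $\square$

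Call an entire function $h$ *real-proper* if it is real on $\mathbb R$ and $|h(t)|\to\infty$ as $t\to\pm\infty$.

**Lemma 2.** *Under the hypotheses of Theorem 1, put $\lambda_1=1$ and $\lambda_2=\lambda$. There are meromorphic functions $\xi,S$ on $\mathbb C$ and real-proper entire functions $h_1,h_2$ with*
$$m_i=\xi\circ h_i,\qquad\lambda_is_i=S\circ h_i,\qquad i=1,2.\tag{8}$$

**Proof:** We use Weyl's (1964) space of function elements. Its points are the injective holomorphic germs $(\mathbb C,0)\to\hat{\mathbb C}^2$ with nonconstant first coordinate, taken modulo reparametrization. Its components are Riemann surfaces, and evaluation at $0$ defines two meromorphic functions $\xi,S$ on it.

Any holomorphic germ with nonconstant first coordinate factors through a unique such element. So $(m_i,\lambda_is_i)$ lifts to a holomorphic map $h_i$ from $\mathbb C$ into this space, and (8) holds.

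By hypothesis, $h_1(\mathbb R)$ and $h_2(\mathbb R)$ both contain a germ of the graph of $\Sigma_{F_1}$. Hence $\mathcal R=h_1(\mathbb C)\cup h_2(\mathbb C)$ is a connected Riemann surface. Conjugation of germs gives an antiholomorphic involution $\iota$ of $\mathcal R$ with $\iota(h_i(z))=h_i(\bar z)$.

We claim that $h_i(t)$ leaves every compact subset of $\mathcal R$ as $t\to\pm\infty$. Suppose instead that, say, $h_1(t_j)\to P\in\mathcal R$ with $t_j\to+\infty$. Then $\xi(P)=b$, the right endpoint of $J_{F_1}$. Take a closed coordinate disc about $P$ on which $\xi=b$ only at $P$. Since $m_1(t)\to b$, the curve $h_1(t)$ eventually avoids the boundary of this disc. It therefore stays inside and converges to $P$.

If $b=\infty$, then $|S|\le|\xi|^k$ near $P$ for some $k$. So $\Sigma_{F_1}$ grows at most polynomially, contrary to Lemma 1(b).

If $b$ is finite, choose a coordinate $u$ at $P$ with $\xi=b-u^k$, and let $l\in\mathbb Z$ be the order of $S$ at $P$. Write $P=h_j(z_0)$, where $j\in\{1,2\}$, and let $\nu$ be the local degree of $h_j$ at $z_0$. Since $m_j(z_0)=b$ is finite, $M_j(z_0)\ne0$. By (7), $s_jm_j'^2$ is holomorphic at $z_0$, so
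$$\nu l+2(\nu k-1)\ge0.$$
Thus $l/k>-2$. As $\Sigma_{F_1}(x)=O((b-x)^{l/k})$, its square root is integrable at $b$. This again contradicts Lemma 1(b), and the claim follows.

In particular, $\mathcal R$ is not compact. It receives a nonconstant holomorphic map from $\mathbb C$, so by uniformization it is $\mathbb C$ or $\mathbb C\setminus\{0\}$.

If $\mathcal R=\mathbb C$, an affine change of coordinate makes $\iota(z)=\bar z$, and both $h_i$ are real-proper.

If $\mathcal R=\mathbb C\setminus\{0\}$, then $\iota(z)=c\bar z$ or $c/\bar z$. The second form has a compact fixed set, which the claim excludes. After a rotation, $\iota(z)=\bar z$ and the connected set $h_1(\mathbb R)\cup h_2(\mathbb R)$ lies in $(0,\infty)$. Replace each $h_i$ by its logarithm that is real on $\mathbb R$, and replace $\xi,S$ by $\xi\circ\exp$ and $S\circ\exp$. $\square$

The next lemma is the usual Denjoy–Carleman–Ahlfors consequence of (C).

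**Lemma 3.** *Let $q\ge2$ and $L\ge4$. Let $u_1,\dots,u_q\ge0$ be continuous and subharmonic on $|z|\le Lr$, with the sets $\{u_j>0\}$ pairwise disjoint. Then*
$$\prod_ju_j^*(Lr)\ge c_q\,L^{q^2/2}\prod_ju_j^*(r),$$
*where $c_q>0$ depends only on $q$.*

**Proof:** We may assume that every $u_j^*(r)>0$. Each positivity set then meets every circle of radius $t\in[r,Lr]$, so none contains such a circle. Hence $\sum_j\theta_j(t)\le2\pi$, and $\sum_j\pi/\theta_j(t)\ge q^2/2$. Multiply the $q$ inequalities (C). $\square$

We now come to the main step.

**Lemma 4.** *Let $F$ be admissible. If $m=\xi\circ h$, with $\xi$ meromorphic on $\mathbb C$ and $h$ real-proper, then $h$ is affine.*

**Proof:** *Step 1: each pole of $\xi$ gives an entire function.* Since $m$ is injective on $\mathbb R$, so is $h$, and therefore $h(\mathbb R)=\mathbb R$. Omitted values of $h$ would come in conjugate pairs, so $h$ is onto by Picard's theorem.

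Let $w$ be a pole of $\xi$. All poles of $m=M'/M$ are simple, with positive integer residues. So $w$ is simple, with residue $c_w$ say, and $c_w/h'(z)$ is a positive integer whenever $h(z)=w$. Hence there is an entire function $g_w$ with
$$\frac{g_w'}{g_w}=\frac{c_w}{h-w}.\tag{9}$$

The differentiated Poisson–Jensen formula and (6) give, for $|z|\le r$ and large $r$,
$$|m(z)|\le Cr^{\rho-1}+2\sum_j|z-z_j|^{-1}.$$
Here the sum is over the $O(r^\rho)$ zeros of $M$ in $|z|<2r$, counted with multiplicity. Also $|c_w/(\zeta-w)|\le|\xi(\zeta)|+C_w$ on $\mathbb C$, so $|g_w'/g_w|\le|m|+C_w$. Integrating with respect to area,
$$\int_{|z|<r}|m|\,dA=O(r^{\rho+1}),\qquad\int_{|z|<r}|g_w'/g_w|\,dA=O(r^{\rho+1}).\tag{10}$$
Integration along rays now gives $T(r,g_w)=O(r^{\rho+1})$. Consequently
$$B_w(r):=(\log|g_w|)^*(r)\le3T(2r,g_w)=O(r^{\rho+1}).\tag{11}$$
The exponent does not depend on $w$.

*Step 2: polynomial $h$.* Suppose $h$ is a polynomial of degree at least two. The residues of $c_w/(h-w)$ would be positive and sum to zero, so $\xi$ has no poles. Then $M$ has no zeros, and $m$ is affine by Hadamard's theorem and (D). This makes $h$ injective, a contradiction.

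From now on suppose that $h$ is transcendental.

*Step 3: $B_w(r)\ge cr$ for large $r$.* Fix a pole $w$, and write $g=g_w$ and $B=B_w$. By (9), $g$ is transcendental and its only possible critical value is $0$. By (11), (A) and (B),
$$|h(z)-w|\le\frac{C|z|}{\log|g(z)|}\qquad\text{whenever }|g(z)|\ge K.\tag{12}$$
Thus, for $C_1$ large enough, the subharmonic function
$$u(z)=\log^+\Big|\frac{h(z)-h(0)}{C_1z}\Big|$$
vanishes wherever $|g|\ge K$. It is unbounded, and $u(\bar z)=u(z)$.

By (9) and the lemma on the logarithmic derivative, $T(r,h)\le T(r,g)+O(\log r)$. Since $g$ is transcendental, $\log r=o(B(r))$. So for large $r$,
$$u^*(r)\le3T(2r,h)+O(1)\le4B(2r).\tag{13}$$
Apply Lemma 3 to $u$ and $\log^+(|g|/K)$, with a fixed inner radius at which both maxima are positive. This gives $u^*(r)B(r)\ge cr^2$ for large $r$. Together with (13), it proves the claim.

*Step 4: $B_w(r)\ge cr^{4/3}$ for large $r$.* Since $h$ is real-proper, (9) gives $\log|g(t)|=o(|t|)$ as $t\to\pm\infty$. Fix $L\ge4$. By Step 3, for all large $r$ the function
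$$U(z)=\Big(\max\{\log|g(z)|,\log|g(\bar z)|\}-\tfrac12B(r)\Big)^+$$
vanishes on $[-Lr,Lr]$.

Therefore $U_\pm=U\mathbf 1_{\pm\operatorname{Im}z>0}$ are continuous and subharmonic on $|z|\le Lr$. They satisfy $U_\pm^*(r)=B(r)/2$ and $U_\pm^*(Lr)\le B(Lr)$. Once $B(r)/2>\log K$, the functions $U_+,U_-,u$ have disjoint positivity sets.

Put $\Pi(r)=B(r)^2u^*(r)$. Lemma 3 gives
$$\Pi(Lr)\ge\tfrac14c_3L^{9/2}\,\Pi(r)$$
for large $r$. Choose $L$ so that the factor on the right is at least $L^4$, and iterate. Since $\Pi$ is eventually positive and nondecreasing, $\Pi(r)\ge cr^4$. By (13), $\Pi(r)\le4B(2r)^3$, which proves the claim.

*Step 5: $\xi$ has finitely many poles.* Let $w_1,\dots,w_q$ be distinct poles, with $q\ge2$. Fix $L\ge4$, and on $|z|\le Lr$ put
$$u_j=\big(\log|g_{w_j}|-\tfrac12B_{w_j}(r)\big)^+.$$
By (12) and Step 4, $|h-w_j|=O(r^{-1/3})$ on $\{u_j>0\}$. These sets are therefore disjoint for large $r$, and Lemma 3 gives
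$$\prod_jB_{w_j}(Lr)\ge2^{-q}c_qL^{q^2/2}\prod_jB_{w_j}(r).$$
Taking $L$ large and iterating, we get $\prod_jB_{w_j}(r)\ge cr^{q^2/3}$. By (11), $q\le3(\rho+1)$.

*Step 6: conclusion.* We can now write
$$\xi(\zeta)=E(\zeta)+\sum_w\frac{c_w}{\zeta-w},$$
with $E$ entire and the sum finite, possibly empty. The entire function $E\circ h=m-\sum_wg_w'/g_w$ is a polynomial, by (10) and the mean value inequality. Since $h$ takes some value infinitely often, this polynomial is constant.

As $h$ is real-proper, $m(t)$ tends to that constant both as $t\to+\infty$ and as $t\to-\infty$. This is impossible, because $m$ is strictly increasing. $\square$

**Proof of Theorem 1**

By Lemmas 2 and 4, (8) holds with real affine $h_1,h_2$. So there are $\alpha>0$ and $\gamma\in\mathbb R$ such that
$$m_2(\alpha\beta+\gamma)=m_1(\beta),\qquad\lambda s_2(\alpha\beta+\gamma)=s_1(\beta).$$
Here $\alpha>0$ because both $m_i$ are increasing. Hence $J_{F_1}=J_{F_2}$, and $\Sigma_{F_1}=\lambda\Sigma_{F_2}$ on this whole interval.

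By Lemma 1(a), each mean is the unique minimizer of the corresponding $\Sigma$. The means therefore agree, and $\gamma=0$. Integrating gives $\Lambda_2(\alpha\beta)=\alpha\Lambda_1(\beta)$ for real $\beta$. Substitution in (4) yields
$$\lambda\alpha\,Z_1(\beta)^\alpha\big[\Gamma_1(2\beta)+\alpha D_1(\beta)^2\big]=Z_1(\beta)\big[\Gamma_1(2\beta)+D_1(\beta)^2\big].$$
Taking $\beta=0$ gives $\lambda\alpha=1$. For $\beta\ne0$ we have $Z_1(\beta)>1$, so the remaining expression on the left is strictly increasing in $\alpha$. Thus $\alpha=\lambda=1$ and $\Lambda_1=\Lambda_2$. $\square$

## 4 Examples

The limits of Theorem 1 can be seen by exact calculation. Let $F$ be a standardized law on $\mathbb R$ with
$$m'=1+am+cm^2.$$
These are the laws of Morris (1982). For small $\beta,\beta'$, put $x=m(\beta)$ and $y=m(\beta')$. Then
$$m(\beta+\beta')=\frac{x+y+axy}{1-cxy},$$
because both sides solve the same differential equation in $\beta$ and agree at $\beta=0$.

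Let $W(x,y)=\mathbb E[p_xp_y]=M(\beta+\beta')/(M(\beta)M(\beta'))$. Then $W(0,y)=1$ and
$$\partial_x\log W=\frac{m(\beta+\beta')-x}{1+ax+cx^2}=\frac{y}{1-cxy}.$$
This recovers the known identity $W=(1-cxy)^{-1/c}$, read as $e^{xy}$ when $c=0$. By (5),
$$\Sigma_F(x)=\partial_x\partial_yW\big|_{y=x}=(1+x^2)(1-cx^2)^{-2-1/c}.\tag{14}$$
The skewness $a$ has disappeared. We obtain the following twins, with all laws standardized.

| Laws | $c$ | Common $\Sigma(x)$ |
|---|---|---|
| Exponential ($a=2$) and hyperbolic secant ($a=0$) | $1$ | $(1+x^2)(1-x^2)^{-3}$ |
| Binomial with $k$ trials and any success probability | $-1/k$ | $(1+x^2)(1+x^2/k)^{k-2}$ |
| Normal, and Poisson with any rate | $0$ | $(1+x^2)e^{x^2}$ |

The first row, continued analytically to $|x|<1$, is (3). It shows that Theorem 1 and Corollary 1 fail at $p=1$, even for log-concave densities. The second row shows that the condition on atoms cannot be dropped, even for bounded features.

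No finite number of derivatives at the mean can replace the interval in Theorem 1. Let $F$ be standardized and admissible, with a density, and fix $k$. Multiply the density by $1+\psi$, where $\psi$ is a small polynomial of degree at most $k+2$, cut off outside a bounded set of positive mass. The Gram matrix of the monomials on that set is invertible. So these perturbations realize every nearby vector of moments of orders $0,\dots,k+2$.

Now change the third cumulant slightly, and choose those of orders $4,\dots,k+2$ by Lemma 5 below. The result is a different admissible law whose $\Sigma$ agrees with $\Sigma_F$ to order $k$ at $0$.

The same perturbation works in $\mathbb R^d$. It shows that every standardized law with a density in the setting of Theorem 2 has arbitrarily small perturbations at which the polynomial in part (c) does not vanish.

## 5 Discussion

The asymptotic variance treats the two classes very differently. It reduces the minority class to a mean, while its dependence on that mean encodes an admissible majority law completely. Replacing the majority law by another admissible law, such as a fitted normal mixture, may approximate the error bars well. It cannot reproduce them exactly on any interval, even after rescaling the sample size.

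Our results concern exact identification and give no stability estimate. Three cases remain open:

- univariate densities with all exponential moments whose generating function has infinite order;
- laws with endpoint atoms, where we do not know whether binomial laws are the only twins with bounded support;
- the exceptional set in Theorem 2(c), where we do not know whether two light-tailed densities can be twins.

## 6 Appendix

Let $F$ be standardized. Expand in homogeneous polynomials:
$$\Lambda(\beta)=\tfrac12|\beta|^2+\sum_{j\ge3}\Lambda_j(\beta),\qquad\Sigma_F(x)=I+\sum_{k\ge1}\Sigma_k(x).$$
In this section, subscripts on $\Lambda$, $\Sigma$ and $s$ denote degrees. For a cubic form $G$ and a form $P$ of degree $k+1$, define
$$\Psi_k(G,P)=(2^{k-1}-1)\big(\nabla^2G\,\nabla^2P+\nabla^2P\,\nabla^2G\big)+(2^{k-1}-2)\sum_i(\partial_iG)\,\partial_i\nabla^2P.$$

**Lemma 5.** *We have $\Sigma_1=0$ and*
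$$\Sigma_2=|x|^2I+xx^T+2\nabla^2\Lambda_4-(\nabla^2\Lambda_3)^2.\tag{15}$$
*For $k\ge3$,*
$$\Sigma_k=(2^k-2)\nabla^2\Lambda_{k+2}-\Psi_k(\Lambda_3,\Lambda_{k+1})+R_k,\tag{16}$$
*where the coefficients of $R_k$ are universal polynomials in those of $\Lambda_3,\dots,\Lambda_k$.*

**Proof:** Put $H_j=\nabla^2\Lambda_{j+2}$. Then $\Gamma(\beta)=I+\sum_{j\ge1}H_j$ and $\Gamma(2\beta)=I+\sum_{j\ge1}2^jH_j$.

In $\Gamma(\beta)^{-1}\Gamma(2\beta)\Gamma(\beta)^{-1}$, the term of degree one vanishes, and the term of degree two is $2H_2-H_1^2$. For $k\ge3$, the terms of degree $k$ involving $H_k$ or $H_{k-1}$ are
$$(2^k-2)H_k+(1-2^{k-1})(H_1H_{k-1}+H_{k-1}H_1).$$
Next, $Z=1+|\beta|^2+\cdots$ and $DD^T=\beta\beta^T+\cdots$. In both, $\Lambda_j$ first appears in degree $j$.

It remains to substitute $\beta=m^{-1}(x)=x-\nabla\Lambda_3(x)+\cdots$ in (4). In this series $\Lambda_j$ first appears in degree $j-1$. Since $s$ has no linear term, the substitution adds just one term of degree $k$ involving $\Lambda_{k+1}$ or a higher form. That term is $-(2^{k-1}-2)\sum_i(\partial_i\Lambda_3)\,\partial_iH_{k-1}$. $\square$

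**Proof of Theorem 2**

(a) For $k\ge2$ we have $2^k-2\ne0$, and
$$x^T(\nabla^2\Lambda_{k+2})x=(k+2)(k+1)\Lambda_{k+2}.$$
So (15) and (16) determine all cumulants recursively from $\Sigma_F$ and $\Lambda_3$. The cumulants determine $F$, because $M$ is finite near $0$.

(b) For a product of standardized normal and Poisson laws, Section 4 gives $W(x,y)=e^{x\cdot y}$. By (5), the normal formula holds. Each coordinate can have any skewness $a$: take $a\,\mathrm{Poisson}(a^{-2})-a^{-1}$ if $a\ne0$, and the normal law if $a=0$.

Conversely, suppose the normal formula holds. Let $\kappa_3,\kappa_4$ be the cumulant tensors, and let $A_x$ be the symmetric matrix $\kappa_3(x,\cdot,\cdot)$. By (15),
$$\kappa_4(x,x,y,z)=A_xy\cdot A_xz.$$
Thus $\kappa_4(x,x,y,y)=|A_xy|^2$. Differentiating $\kappa_4(x,x,x,y)=A_xx\cdot A_xy$ in $x$ along $y$ gives
$$3\kappa_4(x,x,y,y)=2|A_xy|^2+A_xx\cdot A_yy.$$
Therefore
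$$|A_xy|^2=A_xx\cdot A_yy.\tag{17}$$

If $\kappa_3\ne0$, let the unit vector $e$ maximize $\kappa_3(e,e,e)$, with maximum $a>0$. Then $A_ee=ae$. Let $y\perp e$ be a unit eigenvector of $A_e$ with eigenvalue $\nu$. The second-order condition for the maximum gives $\nu\le a/2$, and (17) gives $\nu^2=a\nu$. Hence $\nu=0$.

So $\kappa_3$ is the sum of $a\,e^{\otimes3}$ and a tensor on $e^\perp$ that again satisfies (17). By induction, $\kappa_3=\sum_ia_ie_i^{\otimes3}$ in an orthonormal basis. The product law with skewnesses $a_i$ in this basis has the same $\Sigma$ and third moments as $F$. By (a), it equals $F$.

(c) Let $\tilde F$ be a twin of $F$, and put $\Delta=\tilde\Lambda_3-\Lambda_3$. By (a), $\Delta\ne0$. The recursion in (a) expresses $\tilde\Lambda_j-\Lambda_j$, for $j\ge4$, as a universal polynomial in $\Delta,\Lambda_3,\dots,\Lambda_{j-1}$. Subtracting the two versions of (16), we find for each $k\ge3$ that
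$$\Psi_k(\Delta,\Lambda_{k+1})+R_k'(\Delta,\Lambda_3,\dots,\Lambda_k)\quad\text{is a Hessian},\tag{18}$$
where $R_k'$ is a universal polynomial map.

We show that (18) is always a nontrivial constraint on $\Lambda_{k+1}$. The form $\Delta$ is odd and nonzero, so it is not constant on the unit sphere. The sphere is connected since $d\ge2$, so the tangential derivative of $\Delta$ is nonzero somewhere. We can therefore choose orthonormal coordinates in which $\delta=\partial_1^2\partial_2\Delta\ne0$.

Take $P=x_1^{k+1}/(k(k+1))$, and put $\eta=2^{k-1}-1$. The matrix $\Psi=\Psi_k(\Delta,P)$ has entries
$$\Psi_{12}=\eta\,x_1^{k-1}\partial_1\partial_2\Delta,\qquad\Psi_{11}=2\eta\,x_1^{k-1}\partial_1^2\Delta+(\eta-1)(k-1)x_1^{k-2}\partial_1\Delta.$$
At $x=(1,0,\dots,0)$,
$$\partial_2\Psi_{11}-\partial_1\Psi_{12}=(2^{k-1}-k)\,\delta\ne0.$$
So $\Psi$ is not a Hessian. Given $\Delta\ne0$ and $\Lambda_3,\dots,\Lambda_k$, condition (18) thus confines $\Lambda_{k+1}$ to a proper affine subspace, possibly empty.

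Let $q=\binom{d+2}{3}$, the dimension of the space of cubic forms. Let $n_0$ be the dimension of the space of tuples $(\Lambda_3,\dots,\Lambda_{q+4})$. Consider all $(\Delta,\Lambda_3,\dots,\Lambda_{q+4})$ with $\Delta\ne0$ that satisfy (18) for $k=3,\dots,q+3$. This set is semialgebraic. Each of the $q+1$ constraints lowers a fiber dimension by at least one, so the set has dimension at most $q+n_0-(q+1)=n_0-1$.

Its projection forgetting $\Delta$ is semialgebraic of dimension less than $n_0$. It therefore lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Section 2.8). $\square$

## References

W. Bergweiler and A. Eremenko. On the singularities of the inverse to a meromorphic function of finite order. *Revista Matemática Iberoamericana*, 11:355–373, 1995.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Clunie, A. Eremenko, and J. Rossi. On equilibrium points of logarithmic and Newtonian potentials. *Journal of the London Mathematical Society*, 47:309–320, 1993.

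A. Eremenko and M. Lyubich. Dynamical properties of some classes of entire functions. *Annales de l'Institut Fourier*, 42:989–1020, 1992.

A. Eremenko and L. A. Rubel. The arithmetic of entire functions under composition. *Advances in Mathematics*, 124:334–354, 1996.

P. Glasserman and M. Li. Linear classifiers under infinite imbalance. arXiv:2106.05797, 2021.

D. Goldman and B. Zhang. Asymptotic inference for infinitely imbalanced logistic regression. arXiv:2204.13231, 2022.

W. K. Hayman. *Meromorphic Functions*. Clarendon Press, 1964.

J. D. Hinchliffe. The Bergweiler–Eremenko theorem for finite lower order. *Results in Mathematics*, 43:121–128, 2003.

D. Kunisky. Hypothesis testing with low-degree polynomials in the Morris class of exponential families. In *Conference on Learning Theory*, 2021.

G. Letac. Le problème de la classification des familles exponentielles naturelles de $\mathbb R^d$ ayant une fonction variance quadratique. In *Probability Measures on Groups IX*, Lecture Notes in Mathematics 1379. Springer, 1989.

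Y. Li, T. Bellotti, and N. Adams. Issues using logistic regression with class imbalance, with a case study from credit risk modelling. *Foundations of Data Science*, 1:389–417, 2019.

J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44:612–618, 1939.

C. N. Morris. Natural exponential families with quadratic variance functions. *Annals of Statistics*, 10:65–80, 1982.

A. B. Owen. Infinitely imbalanced logistic regression. *Journal of Machine Learning Research*, 8:761–773, 2007.

T. Sei. Infinitely imbalanced binomial regression and deformed exponential families. *Journal of Statistical Planning and Inference*, 149:116–124, 2014.

M. Tsuji. *Potential Theory in Modern Function Theory*. Maruzen, 1959.

H. Weyl. *The Concept of a Riemann Surface*, third edition. Addison-Wesley, 1964.
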